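# JUST-IN-TIME MODELS IN CLOSED LOOP: ASYMPTOTIC ERROR BOUNDS AND A CRITICAL DIMENSION FOR MIXING SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Just-in-Time model chooses its weights by minimizing a nominal mean square error that treats the regressors as fixed. In a dynamical system, the regressors and hence the weights depend on the noise. We study the worst-case nominal error for functions with $s\ge2$ bounded derivatives, with known bounds and noise variance. The system is stationary and exponentially mixing, which covers all time-invariant finite-memory loops with Gaussian noise. The regressors need not have a density. Let the neighborhood shrink, and its expected number of data grow, at suitable polylogarithmic rates or faster. If the regressor dimension is at most $2s+1$, the error of an interleaved Just-in-Time estimator is at most $1+o(1)$ times the nominal one. In every higher dimension there are neighborhoods for which any estimator that does not know the controller loses a power of the sample size in some loop. The neighborhood size at which the guarantee breaks down is found up to a logarithmic factor. For a bounded Hessian the critical dimension is five.

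**Keywords:** Non-parametric identification, Closed-loop identification, Minimax linear estimation

## 1. INTRODUCTION

Suppose that a database holds $N$ observations from the system

$$y_t=m(\varphi_t)+e_t,\qquad t=1,\dots,N, \tag{1}$$

where $\varphi_t\in\mathbb R^n$ is built from past inputs and outputs and the noise has variance $\lambda$. A Just-in-Time model estimates $m$ at an operating point by retrieving the data within a distance $h$ of that point and forming a weighted sum $\sum w_ty_t$. The weights minimize a squared bias term plus $\lambda\sum w_t^2$. We call the minimum value the *nominal error*.

Stenman *et al.* (1997) analyzed this method for scalar, equally spaced regressors, and left the case of dynamical systems open. That case presents two difficulties. First, $w_t$ is computed from all retrieved regressors, including later ones that have been influenced by $e_t$. The sum $\sum w_te_t$ is then not a martingale, and $\lambda\sum w_t^2$ need not describe its size. Second, feedback can make the regressor distribution singular. With $u_t=K(y_t)$, for instance, all regressors $(y_{t-1},u_{t-1})$ lie on the graph of $K$. Optimized weights are most useful for irregular designs of this kind, to which kernel asymptotics do not apply.

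We ask whether the nominal error can nevertheless be attained. We use its worst-case form, in which a bound on the $s$th derivative replaces the unknown Hessian value, as in direct weight optimization (Roll *et al.*, 2005). For stationary, exponentially mixing systems the answer is governed by

$$\Lambda=h^{\,n-1}M^{\frac{n-1}{2s}-1}, \tag{2}$$

where $M$ is the expected number of retrieved data.

- If $h^2+M^{-1}+\Lambda\le(\log N)^{-7}$, a simple modification of the estimator has mean square error (MSE) at most $1+o(1)$ times the expected nominal error, uniformly over regressor distributions. For $n\le2s+1$ the term $\Lambda$ is dominated by the other two.
- If $n\ge 2s+2$, $h\to0$ and $\Lambda\to\infty$, every estimator that does not know the controller exceeds the expected nominal error by an unbounded factor, in some time-invariant finite-memory loop.

The exponent $n-1$ in (2) appears because the hardest designs lie close to a hypersurface.

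For fixed regressors, the theory of minimax weights is due to Sacks and Ylvisaker (1978) and Donoho (1994), among others; see also Armstrong and Kolesár (2018) and Imbens and Wager (2019). Hirshberg and Wager (2021) compare such weights with their population counterparts for independent data. For time series, kernel and local polynomial estimators are known to behave as in regression when the regressors have a regular density (Robinson, 1983; Masry, 1996; Neumann and Kreiss, 1998). Delattre and Gaïffas (2011) dispense with mixing and obtain design-dependent rates, but not exact constants, for smoothness at most one. Under general adaptive sampling, fixed-design bounds can fail by large factors in linear and kernel regression (Khamaru *et al.*, 2021; Lin *et al.*, 2023; Lattimore, 2023; Hu and Simchi-Levi, 2026). Those results allow sampling rules with unbounded memory. We know of no earlier result that attains the nominal error with constant one for arbitrary regressor distributions under mixing feedback, or that identifies a critical dimension for this.

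Section 2 reviews optimal weights for fixed regressors, and Section 3 defines the systems and the estimator. The upper bound is proved in Section 4 and the lower bound in Section 5.

## 2. OPTIMAL WEIGHTS FOR FIXED REGRESSORS

Fix an integer $s\ge2$ and positive numbers $L_0,\dots,L_s$. For a function on $\mathbb R^n$ with Lipschitz derivatives of order $s-1$, put

$$|D^if(x)|=\max_{|v|=1}|\partial_v^if(x)|,\qquad \|f\|=\max_{0\le i\le s}L_i^{-1}\operatorname*{ess\,sup}_x|D^if(x)|.$$

The prior knowledge is that $m\in\Sigma=\{f:\|f\|\le1\}$. For $s=2$ this bounds the value, the gradient and the Hessian. The operating point is fixed and taken as the origin, and the neighborhood is $\Omega=[-h,h]^n$. The nominal error is

$$R_N^2=\min_w\Big\{\sup_{f\in\Sigma}\Big(\sum_{\varphi_t\in\Omega}w_tf(\varphi_t)-f(0)\Big)^2+\lambda\sum_{\varphi_t\in\Omega}w_t^2\Big\}. \tag{3}$$

No moment constraints are imposed on the weights, since these can be infeasible for singular designs. Their violation is charged through $L_0,\dots,L_{s-1}$. For fixed regressors and Gaussian noise, no estimator based on the retrieved data improves on (3) in the worst case by more than a factor $1.25$ (Donoho, 1994).

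We need the dual form of (3) for an arbitrary finite measure $\mu$ on $\Omega$. Define

$$Q_\mu(f)=\|f\|^2+\frac1\lambda\int f^2d\mu,\qquad r(\mu)=\max\{f(0):Q_\mu(f)\le1\}. \tag{4}$$

By the Arzelà–Ascoli theorem the maximum is attained at some $f_\mu$, and $Q_\mu(f_\mu)=1$. Put

$$w_\mu=\frac{r(\mu)}{\lambda}f_\mu\mathbf 1_\Omega,\qquad b(\mu)=r(\mu)\|f_\mu\|.$$

Then

$$b(\mu)^2+\lambda\int w_\mu^2\,d\mu=r(\mu)^2. \tag{5}$$

The following is a version of the classical duality.

**Proposition 2.1.** For every $f$ with $\|f\|<\infty$,

$$\Big|\int w_\mu f\,d\mu-f(0)\Big|\le b(\mu)\|f\|, \tag{6}$$

$$(\|f\|-\|f_\mu\|)^2+\frac1\lambda\int(f-f_\mu)^2d\mu\le Q_\mu(f)+1-\frac{2f(0)}{r(\mu)}. \tag{7}$$

Furthermore, $R_N=r(\bar\mu)$, where $\bar\mu=\sum_{\varphi_t\in\Omega}\delta_{\varphi_t}$.

**Proof.** By homogeneity, $r(\mu)+tf(0)\le r(\mu)Q_\mu(f_\mu+tf)^{1/2}$. The triangle inequality and the limit $t\downarrow0$ give

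$$f(0)\le r(\mu)\Big(\|f_\mu\|\|f\|+\frac1\lambda\int f_\mu f\,d\mu\Big).$$

Applying this to $\pm f$ gives (6), and inserting it into the expanded left side of (7) gives (7). By (5) and (6), $R_N\le r(\bar\mu)$. Conversely, weights with worst-case bias $b$ satisfy

$$r(\bar\mu)\le b\|f_{\bar\mu}\|+\Big|\sum w_tf_{\bar\mu}(\varphi_t)\Big|\le\Big(b^2+\lambda\sum w_t^2\Big)^{1/2}$$

by the Cauchy–Schwarz inequality. $\square$

By (7), the optimal weights are unique at the data points. By compactness they depend continuously on the retrieved regressors, so they are measurable.

## 3. INTERLEAVED JUST-IN-TIME MODELS

Let $\zeta_t=(\varphi_t,e_t)$ be stationary. Denote by $\beta(i)$ the total variation distance between the joint law of $(\zeta_t)_{t\le0}$ and $(\zeta_t)_{t\ge i}$ and the product of their laws. Denote by $\rho(i)$ their maximal correlation, with $\rho(0)=1$. We call the system *mixing*, with constants $C_0$ and $\tau$, if

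$$E(e_t\mid\varphi_t,\zeta_{t-1},\zeta_{t-2},\dots)=0,\qquad E(e_t^2\mid\varphi_t,\zeta_{t-1},\zeta_{t-2},\dots)=\lambda, \tag{8}$$

$$\beta(i)+\rho(i)\le C_0e^{-i/\tau},\qquad i\ge1. \tag{9}$$

The law $\pi$ of $\varphi_t$ is arbitrary, and $M=N\pi(\Omega)$.

The main example is a *time-invariant finite-memory loop*,

$$\begin{aligned}\varphi_t&=(y_{t-1},\dots,y_{t-n_a},u_{t-1},\dots,u_{t-n_b}),\\ u_t&=K(y_t,\dots,y_{t-q},v_t,\dots,v_{t-q}),\end{aligned} \tag{10}$$

where $n=n_a+n_b$. Here $K$ is any measurable function, the $e_t$ are i.i.d. Gaussian, and $v_t$ is an i.i.d. external signal independent of the noise.

To see that such a loop is mixing, note that $\zeta_t$ is a function of the Markov chain $(y_{t-i},v_{t-i})_{0\le i\le n+q}$. Since $|m|\le L_0$, the conditional density of $y_t$ given the past is bounded below by a fixed positive function. The chain therefore satisfies Doeblin's condition in $n+q+1$ steps. It has a unique stationary version, and this version satisfies (8) and (9) (Bradley, 2005). The constants depend only on $n$, $q$, $L_0$ and $\lambda$, and not on $K$ or the law of $v_t$.

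The estimator is defined as follows. Let $k=\lceil\log^2N\rceil$, and divide the times $1,\dots,N$ into the residue classes $T_1,\dots,T_k$ modulo $k$. Put

$$k_j=\frac N{|T_j|},\qquad \mu_j=k_j\sum_{t\in T_j,\ \varphi_t\in\Omega}\delta_{\varphi_t}. \tag{11}$$

The *interleaved Just-in-Time estimate* $\hat m$ is

$$\sum_{j=1}^k\sum_{t\in T_j}w_{\mu_j}(\varphi_t)\,y_t, \tag{12}$$

truncated to $[-L_0,L_0]$. In other words, problem (3) is solved within each class with the noise variance reduced to $\lambda/k_j$, and the resulting estimates are averaged with weights $1/k_j$. The estimator needs no knowledge of $\pi$, the controller or the mixing constants.

The construction combines two known devices: separating dependent observations in time (Yu, 1994), and averaging undersmoothed estimates (Zhang *et al.*, 2015). The main issue will be whether a thinned design retains all the information of the full one.

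We use two standard facts.

**(F1)** If $p$ consecutive groups of the variables $\zeta_t$ are at time distance at least $i$ from each other, their joint law is within $p\beta(i)$ in total variation of the product of their laws (Yu, 1994).

**(F2)** If the pairs $(X_l,X_l')$ are independent, the maximal correlation of $(X_l)_l$ and $(X_l')_l$ is the largest maximal correlation within a pair (Witsenhausen, 1975; Bradley, 2005).

## 4. ASYMPTOTIC PROPERTIES IN CLOSED LOOP

**Proposition 4.1.** Consider the system (1), and assume that:

- (i) The function $m$ belongs to $\Sigma$.
- (ii) The system is stationary and mixing in the sense of (8) and (9).
- (iii) With $\Lambda$ as in (2), the neighborhood satisfies

$$h^2+M^{-1}+\Lambda\le(\log N)^{-7}. \tag{13}$$

For every $\epsilon>0$ there is an $N_0$, depending only on $\epsilon,n,s,L_0,\dots,L_s,\lambda,C_0,\tau$, such that for $N\ge N_0$,

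$$E(\hat m-m(0))^2\le(1+\epsilon)\,ER_N^2, \tag{14}$$

$$P\big(|R_N^2-ER_N^2|>\epsilon\,ER_N^2\big)\le N^{-2}. \tag{15}$$

**Proof.** Fix a small $\theta>0$. Constants $c,C$ depend only on $n,s,L_0,\dots,L_s,\lambda,C_0,\tau$, while $c_\theta,C_\theta$ may also depend on $\theta$. We take $N$ large in terms of these quantities, so that in particular $k/2\le k_j\le2k$. All $o(\cdot)$ terms are uniform.

The first two steps show that a function in $\Sigma$ can be cut off, at a small cost in norm, so that its level sets have the complexity of hypersurfaces. The local scale used for this is familiar from Whitney extension theory (Fefferman, 2005). That almost polynomial functions have controlled zero sets goes back to Yomdin (1984).

*Step 1: a cut-off.* Let $f\in\Sigma$ with $f(0)>0$, and define

$$\ell(x)=\max_{0\le i<s}|D^if(x)|^{1/(s-i)}.$$

Then $\ell\le C$, and Taylor's formula gives

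$$\ell(x')\le C(\ell(x)+|x-x'|). \tag{16}$$

Put

$$H=e^{-3/\theta}\ell(0),\qquad G=\{x\in\Omega:\ \ell(x)\ge H,\ |x|\le e^{4/\theta}H\}.$$

We construct $\chi:\mathbb R^n\to[0,1]$ such that

$$\chi(0)=1,\qquad \chi=0\ \text{on }\Omega\setminus G,\qquad \|\chi f\|\le\|f\|+C\theta. \tag{17}$$

Let $d(x)$ be the distance to the closed set $\{\ell\le H\}$. Off this set there is a smooth regularized distance $\Delta$ with $cd\le\Delta\le Cd$ and $|D^i\Delta|\le Cd^{1-i}$ for $i\le s$ (Stein, 1970, Ch. VI). Let $\psi$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set

$$\chi(x)=\psi\Big(2+\theta\log\frac{\Delta(x)}{\ell(0)}\Big)\,\psi\Big(1-\theta\log\frac{|x|}{\ell(0)}\Big).$$

The first factor is taken as $0$ on $\{\ell\le H\}$, and as identically $1$ if that set is empty. By (16), $d(0)\ge c\ell(0)$ for small $\theta$, so $\chi(0)=1$. Clearly $\chi$ vanishes on $\Omega\setminus G$.

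Where the first factor varies we have $d\ge cH$, hence $\ell\le Cd$. Where the second varies we have $|x|\ge\ell(0)$, hence $\ell\le C|x|$. Thus $\ell^i|D^i\chi|\le C\theta$ for $1\le i\le s$. Leibniz' rule now gives

$$|D^j(\chi f)|\le|D^jf|+C\theta\ell^{s-j},\qquad 0\le j\le s,$$

which proves (17).

*Step 2: the level sets.* Let $1/N\le\eta\le1$. We construct a family $\mathcal A_\eta$ of subsets of $\Omega$, not depending on $f$, with

$$\log|\mathcal A_\eta|\le C_\theta\Big(1+(h^s/\eta)^{(n-1)/s}\Big)\log^3N, \tag{18}$$

such that for every $f$ as in Step 1 some $A\in\mathcal A_\eta$ satisfies

$$G\cap\{|f|\ge(1+\theta)\eta\}\subset A\subset\{|f|\ge\eta\}. \tag{19}$$

Call a dyadic subcube of $\Omega$ *mixed* if it meets $G$ and contains a point where $|f|<\eta$. Starting from $\Omega$, subdivide every mixed cube whose side exceeds $c(\theta\eta)^{1/s}$. Treat the final cubes as follows.

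- A cube that does not meet $G$ is discarded.
- Any other cube that is not mixed is kept whole.
- On a mixed cube, take the Taylor polynomial of $f$ of degree $s-1$ at the center, and round its coefficients to multiples of $N^{-2}$. If $c$ is small, the result $p$ satisfies $|f-p|\le\theta\eta/2$ on the cube. Keep the part where $|p|\ge(1+\theta/2)\eta$.

The union of the kept pieces satisfies (19). Each piece comes from a fixed list of at most $N^C$ sets, and at most $C\log N$ side lengths occur. Hence (18) follows if the number of subdivided cubes of side $\sigma$ is at most

$$C_\theta(h/\sigma)^{n-1}\log N. \tag{20}$$

For subdivided cubes, $\eta\le C\sigma^s/\theta$. Let $c_\theta$ be sufficiently small. If $\sigma>c_\theta H$, only $C_\theta$ cubes of side $\sigma$ meet $G$, and (20) holds. Otherwise let $\sigma_0\le2h$ be the largest dyadic side not exceeding $c_\theta H$. At most $C_\theta$ cubes $U$ of side $\sigma_0$ meet $G$, so it suffices to count within one of them.

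Take $x\in U\cap G$, and choose $j<s$ to maximize $H^j|D^jf(x)|$. The maximum is at least $H^s$, because $\ell(x)\ge H$. Taylor's formula then gives

$$|D^jf(x')-D^jf(x)|\le Cc_\theta|D^jf(x)|,\qquad x'\in U. \tag{21}$$

If $j=0$, then $|f|\ge H^s/2>\eta$ on $U$, and there is nothing to count.

If $j\ge1$, (21) provides a cone of directions $v$, of fixed aperture, for which $\partial_v^jf$ has no zero in $U$. By Rolle's theorem, $f$ has at most $j$ intervals of monotonicity on each segment in $U$ with such a direction. The integral of $|\partial_vf|/(|f|+\eta)$ along the segment is therefore at most $2j\log(1+L_0/\eta)$. Choose $n$ directions in the cone that form a basis with bounded condition number. Integrating over parallel segments yields

$$\int_U\frac{|\nabla f|}{|f|+\eta}\,dx\le C\sigma_0^{n-1}\log N. \tag{22}$$

Now let $V\subset U$ be a subdivided cube of side $\sigma$, and take $x_V\in V$ with $|f(x_V)|<\eta$. Let $p$ be the Taylor polynomial of degree $s-1$ at $x_V$ without its constant term, and put $\gamma=\max_V|p|$. By (21) and equivalence of norms on polynomials,

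$$\gamma\ge c\sigma^jH^{s-j}\ge c\sigma^s/c_\theta,\qquad \int_V|\nabla p|\,dx\ge c\sigma^{n-1}\gamma.$$

The Taylor remainders of $f$ and $\nabla f$ on $V$ are at most $C\sigma^s$ and $C\sigma^{s-1}$. For small $c_\theta$ it follows that $|f|+\eta\le C\gamma$ on $V$, and that $\int_V|\nabla f|\,dx\ge c\sigma^{n-1}\gamma$. Each such cube thus contributes at least $c\sigma^{n-1}$ to (22). This proves (20).

*Step 3: thinning loses almost no information.* Let $\nu$ be the restriction of $N\pi$ to $\Omega$, so that $E\mu_j=\nu$ and $\nu(\Omega)=M$. Write $r=r(\nu)$, $b=b(\nu)$ and $w=w_\nu$. Then

$$cN^{-1/2}\le r\le C(h+M^{-1/2}). \tag{23}$$

The lower bound follows by using a constant function in (4). For the upper bound, note that $f_\nu\ge r-Ch$ on $\Omega$ and $\int f_\nu^2d\nu\le\lambda$. Choose $\delta=C_1(h+M^{-1/2})$, with $C_1\ge1$, so that $|f|\le\delta$ on $\Omega$ whenever $f\in\Sigma$ and $|f(0)|\le2r$.

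We claim that, for a suitable constant $C_2$, the events

$$\mathcal E_j=\{Q_{\mu_j}(f_\nu)\le1+\theta,\quad r(\mu_j)\le(1+C_2\theta)r\}$$

satisfy

$$P(\mathcal E_j^c)\le3N^{-3}. \tag{24}$$

By (F1), at a cost $N\beta(k)\le N^{-3}$, we may suppose that the regressors in class $j$ are independent.

The integral $\int f_\nu^2d\mu_j$ is then a sum of independent terms in $[0,2k\delta^2]$, with total mean at most $\lambda$. By Bernstein's inequality and (13), the first condition in $\mathcal E_j$ fails with probability at most $\exp(-c\theta^2/(k\delta^2))\le N^{-3}$.

For the second condition, put $\eta_i=\delta(1+\theta)^{-i}$, and let $I$ be the first index with $\eta_I^2\le\theta/M$. Then $I\le C_\theta\log N$ and $\eta_{I+1}\ge c(\theta/M)^{1/2}\ge1/N$. Put $z_i=\log|\mathcal A_{\eta_{i+1}}|+4\log N$.

A binomial variable $X$ satisfies $(1-\theta)EX\le X+z/(2\theta)$ except with probability $e^{-z}$. Hence, except with probability $N^{-3}$,

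$$(1-\theta)\nu(A)\le\mu_j(A)+kz_i/\theta\qquad\text{for all }A\in\mathcal A_{\eta_{i+1}},\ 1\le i\le I. \tag{25}$$

Assume (25). Multiply $f_{\mu_j}$ by a factor at most one to obtain $f$ with $f(0)=\min\{r(\mu_j),2r\}$ and $Q_{\mu_j}(f)\le1$. Let $G$ and $\chi$ belong to this $f$. On $\Omega$ we have

$$f^2\le\eta_I^2+\sum_{i=1}^I(\eta_{i-1}^2-\eta_i^2)\mathbf 1\{|f|\ge\eta_i\},$$

$$\sum_{i=1}^I(\eta_{i-1}^2-\eta_i^2)\mathbf 1\{|f|\ge\eta_{i+1}\}\le(1+\theta)^4f^2.$$

Integrate the first inequality over $G$ with respect to $\nu$, apply (19) and (25), and then use the second. This gives

$$\int_Gf^2d\nu\le\theta+(1+C\theta)\int f^2d\mu_j+C_\theta k\sum_{i=1}^I\eta_{i+1}^2z_i. \tag{26}$$

The function $\eta^2(h^s/\eta)^{(n-1)/s}$ is monotone in $\eta$. It is at most $\delta^2$ at $\eta=\delta$, and at most $C_\theta\Lambda$ at $\eta=c(\theta/M)^{1/2}$. By (18), the last term of (26) is therefore at most

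$$C_\theta(\delta^2+\Lambda)\log^6N,$$

which tends to zero by (13). Together with (17), this gives $Q_\nu(\chi f)\le1+C\theta$. Consequently $f(0)\le(1+C_2\theta)r<2r$. Thus $f(0)=r(\mu_j)$, and (24) is proved.

*Step 4: the weights and the nominal error.* On $\mathcal E_j$ we also have $r(\mu_j)\ge r(1+\theta)^{-1/2}$. Apply (7) with $\mu=\mu_j$ and $f=f_\nu$. Its right side is at most $C\theta$, and so

$$b(\mu_j)\le b+C\sqrt\theta\,r,\qquad \lambda\sum_{t\in T_j}(w_{\mu_j}-w)^2(\varphi_t)\le\frac{C\theta r^2}k\qquad\text{on }\mathcal E_j. \tag{27}$$

The measure $\bar\mu=\sum_j\mu_j/k_j$ is a convex combination of the $\mu_j$. Hence $Q_{\bar\mu}(f)\le1$ implies $Q_{\mu_j}(f)\le1$ for some $j$, so that $R_N\le\max_jr(\mu_j)$. On $\bigcap_j\mathcal E_j$ we moreover have $Q_{\bar\mu}(f_\nu)\le1+\theta$. Therefore $|R_N/r-1|\le C\theta$, except with probability $3kN^{-3}$.

Since $R_N\le L_0$ always, (23) gives

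$$|ER_N^2-r^2|\le C\theta r^2. \tag{28}$$

Statement (15) follows by taking $\theta$ small.

*Step 5: the true error.* Define

$$S=\sum_{t=1}^Nw(\varphi_t)e_t,\qquad B_j=\mathbf 1_{\mathcal E_j}\Big(\int w_{\mu_j}m\,d\mu_j-m(0)\Big),$$

$$Z_j=\mathbf 1_{\mathcal E_j}\sum_{t\in T_j}(w_{\mu_j}-w)(\varphi_t)e_t,\qquad \bar Z_j=Z_j\mathbf 1\{|Z_j|\le N^3\},$$

and put $B=\sum_jB_j/k_j$. Let $\mathcal E$ be the event that all $\mathcal E_j$ occur and $\max_t|e_t|\le N^2$. By (24), Chebyshev's inequality and (23), $P(\mathcal E^c)=o(r^2)$. On $\mathcal E$, (27) gives $\bar Z_j=Z_j$, so the error of (12) is $B+S+\sum_j\bar Z_j$. Truncation does not increase this error, and bounds it by $2L_0$. Thus

$$E(\hat m-m(0))^2\le E\Big(B+S+\sum_j\bar Z_j\Big)^2+o(r^2). \tag{29}$$

The function $w$ is deterministic, so the terms of $S$ are martingale differences. From (5), (6), (8) and (27),

$$ES^2=r^2-b^2,\qquad |B_j|\le b+C\sqrt\theta\,r. \tag{30}$$

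Next we show that $B$ and $S$ are almost uncorrelated. Fix $j$ and put $k_0=\lceil\log^{3/2}N\rceil$. Write $S=S'+S''$, where $S'$ collects the times at distance less than $k_0$ from $j+k\mathbb Z$. Then $E(S')^2\le Cr^2k_0/k=o(r^2)$, so $EB_jS'=o(r^2)$.

The remaining times form blocks at distance at least $k_0$ from the times in $T_j$. By (F1), the law of $(B_j,S'')$ is within $CN\beta(k_0)$ of the product of its marginals. Since $ES''=0$ and $|B_j|\le Cr$, the Cauchy–Schwarz inequality gives

$$|EB_jS''|\le Cr^2(N\beta(k_0))^{1/2}=o(r^2).$$

Averaging over $j$ and using (30), we obtain

$$E(B+S)^2\le(1+C\sqrt\theta)r^2. \tag{31}$$

It remains to bound the terms $\bar Z_j$. Suppose first that the variables $\zeta_t$, $t\in T_j$, are independent. Conditioning on their regressors and using (8) and (27), we get $EZ_j=0$ and $EZ_j^2\le C\theta r^2/k$. Under this law, therefore,

$$E\bar Z_j^2\le C\theta r^2/k,\qquad |E\bar Z_j|\le N^{-3}.$$

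Consider classes $j$ and $j'\equiv j+i \pmod k$, with $0\le i\le k/2$. Arrange their times in groups $\{t,t+i\}\cap[1,N]$, where $t\equiv j$. The groups are at distance at least $k/2$ from each other. By (F1), making them independent changes $E\bar Z_j\bar Z_{j'}$ by at most $2N^7\beta(\lceil k/2\rceil)\le N^{-6}$. Under the new law each class consists of independent variables, and by (F2) the two classes have maximal correlation at most $\rho(i)$. Under the true law we thus have

$$E\bar Z_j\bar Z_{j'}\le C\rho(i)\theta r^2/k+2N^{-6}.$$

Summing over all pairs and using (9) and (23),

$$E\Big(\sum_j\bar Z_j\Big)^2\le C\theta r^2. \tag{32}$$

By (29), (31) and (32), the MSE is at most $(1+C\sqrt\theta)r^2$. In view of (28), statement (14) follows by taking $\theta$ small. $\square$

Together, (14) and (15) say that the number $R_N^2$ computed from the database is an asymptotically valid bound on the true MSE.

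If $n\le2s+1$, then $\Lambda$ is a weighted geometric mean of $h^{2s}$ and $M^{-1}$. Condition (13) then holds for large $N$ whenever

$$h\le(\log N)^{-4},\qquad M\ge(\log N)^8. \tag{33}$$

Apart from the logarithmic rates, these are the conditions $h\to0$ and $M\to\infty$ of Stenman *et al.* (1997).

Well excited systems are covered in every dimension. Suppose that $\pi$ has a density bounded above and away from zero near the origin, and take $h=N^{-1/(2s+n)}\log N$. Then $M$ is of order $Nh^n$ and $\Lambda\le h^{2s}(\log N)^C$, so (13) holds for large $N$.

The constant one in (14) cannot be lowered by another choice of weights on the retrieved data, even in open loop. Indeed, let the regressors be independent of the noise and take $m=f_\nu/\|f_\nu\|$. As in the proof of Proposition 2.1, any weights computed from the regressors have conditional MSE at least $r^2/Q_{\bar\mu}(f_\nu)$. By Jensen's inequality, the expectation of this is at least $r^2$.

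## 5. A LOWER BOUND IN HIGH DIMENSION

We now show that the restriction on $\Lambda$ is needed for every estimator. An estimator is any measurable function of $(\varphi_t,y_t)_{t\le N}$. As in Section 4, it is not told the controller.

**Proposition 5.1.** Let $n\ge2s+2$. There are constants $c_n,c>0$, depending only on $n,s,L_0,\dots,L_s,\lambda$, with the following property. Assume that:

- (i) $0<h\le1/2$ and $1\le M\le c_nN$.
- (ii) The quantity (2) satisfies $\Lambda\ge1$.

Then there is a finite family of stationary loops (10), with $n_a=0$, $q=6(n+1)$, $m\in\Sigma$ and $N\pi(\Omega)=M$, such that every estimator $\tilde m$ satisfies

$$E(\tilde m-m(0))^2\ge c\,\min\Big\{h^{-2},\ \Lambda^{\frac{2s}{2s+n-1}}\Big\}\,ER_N^2 \tag{34}$$

for at least one member of the family.

**Proof.** The controller will place pairs of regressors close together. If the regressors were fixed, the differences within pairs would reveal a slope. A weak dependence of the second regressor on the first output will hide the sign of that slope. The effect is related to the bias in dynamic panel models (Nickell, 1981). The mixture argument, in which only cells visited more than once carry information, is in the spirit of Robins *et al.* (2009).

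*Step 1: the plants.* Let $\Gamma^2$ be the minimum in (34), with $\Gamma\ge1$, and put $\varepsilon=\Gamma/\sqrt M$. Then

$$\big(h/\varepsilon^{1/s}\big)^{n-1}=\Lambda M\Gamma^{-(n-1)/s}\ge M\Gamma^2\ge1. \tag{35}$$

In particular $\varepsilon\le h^s\le h/2$. Divide $[0,h]^{n-1}$ into $J=\lfloor h/\varepsilon^{1/s}\rfloor^{n-1}$ equal cubes, called cells, with centers $x_1,\dots,x_J$. By (35), $J\ge cM\Gamma^2$.

Let $\psi_j$ be a rescaled copy of a fixed smooth bump, supported in the interior of cell $j$, with $\psi_j(x_j)=1$. Let $\chi_0$ be a fixed smooth function that equals $1$ on $[-\frac12,\frac12]^n$ and $0$ outside $(-1,1)^n$. Write the regressor as $(z,x)$, where $z=u_{t-1}$. For $\omega\in\{\pm1\}$ and $\xi\in\{\pm1\}^J$, define

$$m_{\omega,\xi}(z,x)=c_0\chi_0(z,x)\Big(\omega\big(z-\tfrac h2\big)+\varepsilon\sum_j\xi_j\psi_j(x)\Big). \tag{36}$$

The cells have side at least $\varepsilon^{1/s}$, so these functions belong to $\Sigma$ if $c_0$ is a small constant. Moreover, $m_{\omega,\xi}(0)=-c_0\omega h/2$. Put $\kappa=c_0\varepsilon/\sqrt\lambda$, and take $c_0$ small enough that $\kappa\le1/4$.

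*Step 2: the controllers.* Put $T=3(n+1)$. The external signal $v_t$ has three independent components: a Bernoulli($\alpha$) bit, a uniform cell index, and a uniform number in $[0,1]$. An *episode* starts at time $t$ if the bit at $t$ is one and the preceding $T$ bits are zero. The episode uses the cell index $j$ drawn at time $t$.

Outside episodes the input is $1$. At times $t+1,\dots,t+T$ the controller applies three strings of $n$ inputs, each followed by the input $1$. The strings produce, in order, the three *probe* regressors

$$\big(\tfrac h2,\,x_j\big),\qquad \big(\tfrac h2+\varepsilon a,\,x_j\big),\qquad \big(\tfrac h2,\,0\big). \tag{37}$$

Let $Y_1$ and $Y_2$ be the outputs at the first two probes, divided by $\sqrt\lambda$. After observing $Y_1$, the controller uses the uniform number to set

$$a=\begin{cases}-\omega\xi_j&\text{with probability }\big(1+e^{2\kappa\xi_jY_1}\big)^{-1},\\ 0&\text{otherwise.}\end{cases} \tag{38}$$

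This probability is the acceptance rule of Barker (1965).

The controller is of the form (10) with $q=2T$. The probes lie in $\Omega$. Every other regressor has a component equal to $1$, so it lies outside $\Omega$ and its output is pure noise. Hence $N\pi(\Omega)=3N\alpha(1-\alpha)^T$, and this equals $M$ for a suitable $\alpha$ if $c_n$ is small.

Each signal at a given time is a function of a bounded window of the i.i.d. sequence $(e_t,v_t)$. The number $W$ of episodes that affect the record is therefore a sum of indicators with bounded range of dependence, and $EW^2\le CM^2$.

*Step 3: the nominal error is small.* Since $Y_1\sim N(\kappa\xi_j,1)$, an episode has $a\ne0$ with probability at least $1/5$. The number of such episodes contained in the record has mean at least $cM$ and variance at most $CM$. By Chebyshev's inequality, it is at least $cM/2$ except with probability $C/M$.

On that event, let $Q_{\bar\mu}(f)\le1$. Then one of these episodes has $|f|\le CM^{-1/2}$ at all three probes. The second derivatives of $f$ are bounded, so comparison of the first two probes gives

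$$\big|\partial_zf(\tfrac h2,x_j)\big|\le C\Big(\frac1{\varepsilon\sqrt M}+\varepsilon\Big)\le\frac C\Gamma.$$

Here we used $\varepsilon\le h\le1/\Gamma$. Since $|x_j|\le Ch$, a bound of the same form holds at $(\frac h2,0)$. Expansion from the third probe now gives

$$|f(0)|\le C\big(M^{-1/2}+h/\Gamma+h^2\big)\le Ch/\Gamma,$$

because $M^{-1/2}=\varepsilon/\Gamma$. As $R_N\le L_0$ always, every member of the family satisfies

$$ER_N^2\le Ch^2/\Gamma^2. \tag{39}$$

*Step 4: the sign $\omega$ is hidden.* Let $\xi$ be uniformly distributed. Give the estimator the start times, the cells and the triples $(Y_1,a,Y_2)$ of all $W$ episodes, together with the remaining outputs. These determine the record. Denote their law by $P_\omega$.

The law of the start times and cells does not depend on $(\omega,\xi)$, and the remaining outputs are independent pure noise. Conditionally on the start times and cells, data from different cells are independent under $P_\omega$. It thus suffices to add the Kullback–Leibler divergences over the cells.

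Consider a cell that is visited once. On $\{a=0\}$, the distribution of $(Y_1,Y_2)$ involves only $\xi_j$ and not $\omega$. On $\{a\ne0\}$, the mean of $Y_2$ is $\kappa(\omega a+\xi_j)=0$. With $g$ the standard normal density, each of the values $a=\pm1$ occurs together with $(Y_1,Y_2)=(y_1,y_2)$ with density

$$\frac12\,\frac{g(y_1-\kappa)\,g(y_1+\kappa)}{g(y_1-\kappa)+g(y_1+\kappa)}\,g(y_2). \tag{40}$$

This does not involve $\omega$ either. Cells visited at most once therefore contribute nothing.

For the other cells, compare the parameters $(\omega,\xi_j)$ and $(-\omega,-\xi_j)$, which have the same nonzero value of $a$. The divergence for one episode consists of three terms.

- The output $Y_1$ contributes $2\kappa^2$.
- The decision (38) contributes at most $2\kappa^2(1+\kappa^2)$, since Bernoulli laws with log-odds $u$ and $-u$ have divergence $u\tanh(u/2)\le u^2/2$.
- The output $Y_2$ contributes at most $2\kappa^2$.

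The sum is at most $8\kappa^2$. By joint convexity of the divergence, a cell visited $i\ge2$ times contributes at most $8i\kappa^2$. The expected number of episodes that share their cell with another is at most $EW^2/J$. Hence

$$\mathrm{KL}(P_1,P_{-1})\le C\kappa^2M^2/J\le Cc_0^2. \tag{41}$$

For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. The values of $m(0)$ under $P_1$ and $P_{-1}$ differ by $c_0h$. By the two-point argument, every estimator has MSE at least $ch^2$ for some $(\omega,\xi)$. Together with (39), this proves (34). $\square$

The loops in Proposition 5.1 depend on $N$, but their memory does not. They therefore lie in one class of mixing systems, over which Proposition 4.1 is uniform. For $n\ge2s+2$ and neighborhoods satisfying (33), with $M\le c_nN$, the two propositions locate the transition at the radius

$$h_*=M^{-\frac{n-1-2s}{2s(n-1)}}. \tag{42}$$

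The nominal error is attained if $h\le h_*(\log N)^{-8/(n-1)}$. It is exceeded by an unbounded factor if $h/h_*\to\infty$.

The loss can be a power of the sample size. Taking $M=c_nN$ and $h=N^{-\gamma/2}$ in (34) gives a factor of order

$$N^\gamma,\qquad \gamma=\frac{n-1-2s}{2s+(s+1)(n-1)}. \tag{43}$$

These neighborhoods satisfy (33). Consequently, *the nominal error can be attained up to a factor $1+o(1)$, uniformly over mixing systems with any given constants and over all neighborhoods satisfying (33), if and only if $n\le2s+1$.* For a bounded Hessian this reads $n\le5$, and in higher dimensions the worst-case loss is at least of order $N^{(n-5)/(3n+1)}$.

## 6. CONCLUSIONS

For stationary, exponentially mixing systems, the worst-case fixed-regressor error formula gives an asymptotically valid bound for the interleaved Just-in-Time estimator, with constant one and without a density assumption. In dimension at most $2s+1$, this requires only the mild neighborhood conditions (33). In higher dimensions the neighborhood must also stay below the critical radius (42), up to a logarithmic factor. Above that radius, no estimator that lacks knowledge of the controller can provide the guarantee.

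Several questions remain. The derivative bounds and the noise variance have been taken as known, and no claim is made for the estimator without interleaving. The lower bound uses regressors made of lagged inputs, so a known controller or a particular lag structure may allow a higher critical dimension. The logarithmic powers in (13) have not been optimized, and the exponent (43) is not claimed to be sharp.
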